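# A Dishonest Majority Costs a Constant Factor in Probes on Billboards with Public Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the billboard model of Awerbuch, Patt-Shamir, Peleg and Tuttle, in which $n$ synchronous players probe objects and post what they find, and only an $\alpha$ fraction of the players are honest. Assume that $\alpha$ is known, that the dishonest players are chosen before the execution, and that the system posts public random bits. We show that *every* protocol that tolerates 1% dishonest players, whatever its task, can be emulated with only $\alpha n$ honest players at $O(1/\alpha)$ times its individual cost. The error probability grows by at most $0.02$. A second emulation runs any such $R$-round protocol in $O(\frac R\alpha\log^* n)$ rounds. A one-round task shows that the factor $1/\alpha$ is necessary for $\alpha\le1/2$, and that the factor $\log^* n$ is necessary for fixed $\alpha<1/2$.

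For search, public coins are not needed. For every fixed $0<\alpha<1$, the honest players can find the best of $n$ objects with constant probability, without being able to recognize it, in $O(1)$ probes each and $O(\log^* n)$ rounds. We also show that $\Omega(\log^* n)$ rounds are necessary.

## 1 Introduction

A reputation system lets its users divide the work of trying things out, and it lets some of them lie about the results. If liars are rare, a few random reports usually settle a question. If they are the majority, voting is useless, and a user who checks reports personally gives up the savings of collaboration. This paper asks how much harder the second situation is than the first. In terms of probes per user, and given public coins, the answer is a constant factor for every task.

### 1.1 Our model

We use the synchronous model of Awerbuch, Patt-Shamir, Peleg and Tuttle [5]. There are $n$ players and $m$ objects. In each round a player may *probe* one object, learning its value at unit cost, and may post on a public billboard. At least $\alpha n$ players are honest, and the rest are Byzantine. The set of honest players is fixed in advance, and $\alpha$ is known. For the general emulation we add a *beacon*, which posts public random bits.

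The task in [5] is to find a *good* object, where a $\beta$ fraction of the objects are good. For $m=n$, that paper gives expected time $O(\frac1\alpha\frac{\log n}{\log\log n})$ when players recognize a good object on probing it (*local testing*). Without local testing it gives time $O(\frac1\alpha\log n)$ with high probability. Its lower bound is $\Omega(\frac1{\alpha\beta n}+\min\{\frac1\alpha,\frac1\beta\})$. It asks whether negative reports can close the gap, and whether some notion of trust is useful.

The algorithms of [5] rest on the fact that a player needs only one positive vote, which limits the damage a liar can do. A general task offers no such limit, since honest players may have to report on many objects.

### 1.2 Our Results

Our main result is Theorem 5. Let $\Pi$ be any protocol with individual cost $C$ and $R$ rounds that tolerates $\varepsilon n$ dishonest players, and put $a=\log(1/\varepsilon)$. With a beacon and only $\alpha n$ honest players, $\Pi$ can be emulated in each of three ways:

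| | individual cost | rounds |
|---|---|---|
| Design 1 | $O(aC/\alpha)$ | $O(R(a+\log n)/\alpha)$ |
| Design 2 | $O(aR/\alpha)$ | $O(R(a+\log^* n)/\alpha)$ |
| Design 3 | $O((aR+\log n)/\alpha)$ | $O((aR+\log n)/\alpha)$ |

Thus every function of the object values has the same individual cost, up to a constant factor, with 1% liars and with 99% liars. For protocols with at least $\log n$ rounds, time is also preserved up to a constant factor.

Section 3 shows that these overheads cannot be avoided. For $\alpha\le 1/2$ and $\varepsilon\le1/16$, a one-round task forces the cost to grow by a factor $\Omega(\min\{n,a/\alpha\})$. For fixed $\alpha<1/2$, the same task forces the time to grow by a factor $\Omega(\log^* n)$. Some shared randomness is needed as well: collective coin flipping tolerates 1% dishonest players [8], but with private coins it does not tolerate a dishonest majority [15].

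Section 5 applies the method to search without local testing, with constant success probability. With a beacon the cost is $O(\frac1{\alpha\beta n}+\frac1\alpha)$, the order of the lower bound of [5] when $\beta\le\alpha$. With private coins only, the cost is $O(\frac1{\alpha\beta n}+\frac1{\alpha^2})$ and the time is $O(\frac1{\alpha\beta n}+\frac{\log^* n}{\alpha^2})$. As a by-product, the expected time of the original problem of [5], with one good object among $n$, is $\Theta(\log^* n)$ for every fixed $0<\alpha<1$.

An example shows the idea. Suppose a *jury* of $k$ players has at least $k/4$ honest members, and all members report on the same objects. At most four sequences of reports can have $k/4$ supporters each. So at most three objects are ever in dispute, however many the jury examines, and their true values reveal the correct sequence.

Now put $K$ juries in a row. Each jury with a dispute passes it to the nearest such jury on its left. That jury may dispute the object again, but it too has only three disputes in total. After three steps at most three objects have fallen off the left end, and *their values determine everything that all $K$ juries examined*. We send these objects to a larger jury and repeat. A random jury has too few honest members with probability $2^{-\Omega(k)}$, so $K$ can be exponential in $k$, and $O(\log^* n)$ repetitions suffice.

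### 1.3 Related work

The billboard model originates in [4]. The closest later work is the data retrieval model of Augustine et al. [2], whose "benign" setting also has a static adversary and public random bits. That paper and its sequel [3] let every honest player download all $m$ values despite a dishonest majority. The bound in [3] is $O(\frac{m\log m}{\alpha n})$ probes each. These protocols get every value right with high probability and pay a logarithmic factor for it. They also handle point-to-point communication, and [3] handles adaptive corruption, which we do not.

Two of our ingredients appear in [3]. One is to discard reports with too few supporters and identify the right one with a few probes. The other is to increase the number of probers when a dispute persists. Escalating disputes are also used in oracle systems such as Augur [14]. To our knowledge, the relay between juries and the general emulation with constant overhead are new.

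Emulating players by committees goes back to Bracha [6] and Hirt and Maurer [11], and there it relies on honest majorities within committees. Ishai, Prabhakaran and Sahai [13] turn honest-majority protocols into dishonest-majority ones using oblivious transfer. We use no cryptography.

The $\log^* n$ bound for search with *random* noise is due to Goyal and Saks [9]; see also [1, 7]. The tower of sample sizes in our algorithm and the argument of Lemma 3 are adapted from that literature. To remove the beacon from search we use Feige's lightest-bin protocol [8], which Gradwohl, Vadhan and Zuckerman [10] applied to dishonest majorities.

## 2 Model

Logarithms are to base 2. We use the Chernoff bound $\mathbf P[X\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}$ for $\mu\le\mathbf E[X]$. It holds for independent trials and for sampling without replacement [12].

### 2.1 System environment

In each round, a player reads the billboard, may probe one object, and may post a message. Posts carry their author's identity and are never erased. Message length and local computation are unrestricted. If there is a beacon, it posts fresh random bits at the start of each round.

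A protocol has *cost* $C\ge1$ and $R$ rounds if an honest player always makes at most $C$ probes and stops within $R$ rounds. We assume that each player's code enforces these limits whatever it sees. Except in Section 5.3, players stay until the protocol ends, and all their probes are counted.

### 2.2 Object models

Each object has a fixed real value. The emulation applies to any task, but we use two tasks by name.

In *search*, the good objects are the $\beta m$ highest valued ones, with ties broken by index. A player succeeds if it probes a good object, since it can then keep the best object it has probed.

In *rating*, $m=n$, the values are bits, and each honest player outputs an estimate of every value. A protocol has error $\eta$ if each single estimate of each honest player is wrong with probability at most $\eta$. With at most $\varepsilon n$ dishonest players, one round and one probe give error $\varepsilon$: the beacon matches players to objects at random, and everyone believes the reports.

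### 2.3 Player models

The adversary knows all values and chooses the dishonest players before any coin is tossed. At least $\alpha n$ players are honest, where $\alpha n$ is a positive integer. In each round the adversary sees all coins tossed so far and all honest posts, including those of the current round, before it acts. Hence, given a beacon, private coins can be replaced by beacon bits.

The *transcript* of an execution lists the coins and all players' probes, answers, posts and outputs. A protocol $\Pi'$ *$\varepsilon$-emulates $\Pi$ with error $\eta$* if the following hold for every instance and every adversary against $\Pi'$.

- All honest players of $\Pi'$ output the same transcript of $\Pi$.
- This transcript is within statistical distance $\eta$ of a transcript of $\Pi$ against some randomized adversary that corrupts at most $\varepsilon n$ players.

We call the players of $\Pi$ *virtual*. Suppose each honest player of $\Pi$ gives a correct answer with probability at least $1-\delta$. Then a player of $\Pi'$ that adopts the answer of a random virtual player is correct with probability at least $1-\delta-\varepsilon-\eta$.

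## 3 Lower Bounds

Both bounds hold with a beacon. In both, the dishonest players merely run the protocol on false values.

**Theorem 1** *Let $\alpha\le1/2$ and $0<\eta\le1/8$. Every rating protocol with error $\eta$ has cost at least $\min\{\frac n{16},\frac1{11\alpha}\ln\frac1{2\eta}\}$.*

**Proof:** Suppose the cost is $C\le n/16$. Consider the execution in which all values are 0 and everyone is honest. For some object $i$, the set $S$ of players who probe $i$ has $\mathbf E|S|\le C$. Pick a random player $p$. With probability at least $1-\frac14-\frac1{16}-\frac18>\frac12$, we have $|S|\le4C$, $p\notin S$, and $p$ estimates $i$ as 0.

Now change the value of $i$ to 1. Let the honest set $H$ consist of $p$ and $\alpha n-1$ other random players, and let the rest act as if the value were still 0. If $H\cap S=\emptyset$, the execution is unchanged. Given the event above, this has probability at least
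$$\Big(1-\frac{\alpha n}{n-|S|}\Big)^{|S|}\ge(1-4\alpha/3)^{4C}\ge e^{-11\alpha C}.$$
In that case $p$ errs, so $\eta\ge e^{-11\alpha C}/2$. □

**Theorem 2** *Fix $0<\alpha<1$, let $n$ be sufficiently large, and put $T=\lfloor\frac12\log^* n\rfloor$.*

*(a) For every search protocol, even with local testing, there are an instance with one good object among $n$ and an adversary such that some honest player probes the good object within $T$ rounds with probability at most $1/4$.*

*(b) If $\alpha<1/2$, no rating protocol with $T$ rounds has error at most $1/3$.*

**Proof:** Let $\gamma\le1/2$ be a positive constant, and put $\rho=\gamma/T$. For a set $A$ of players and an object $i$, define an experiment $\mathcal E_i$ in which all players run the protocol for $T$ rounds. A probe returns 1 if a member of $A$ probes $i$, and 0 otherwise, except that each answer is flipped with probability $\rho$. The flips are drawn in advance, independently for each player and round. A player with no flips is *quiet*; this has probability at least $1-\gamma$.

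By Lemma 3 below, if $i$ and a player $p$ are chosen uniformly at random, then
$$\mathbf P[p\text{ probes }i\text{ in }\mathcal E_i]\le 1/20+o(1).\tag1$$

For (a), take $\gamma=(1-\alpha)/2$ and let $A$ contain everyone. Then $\mathcal E_i$ is an execution with good object $i$ in which the quiet players are honest. With probability at least $1/2-o(1)$, the player $p$ is quiet and at least $\alpha n$ players are quiet. Conditioned on this, $p$ probes $i$ with probability at most $1/10+o(1)$. Fix $i$, $p$ and the flips so as to attain this bound.

For (b), take $\gamma=\min\{\frac12-\alpha,\frac1{20}\}$, and put each player in $A$ independently with probability $1/2$. With probability $1-o(1)$, both $A$ and its complement contain at least $\alpha n$ quiet players. Then $\mathcal E_i$ is a legal execution in two ways. Either $i$ has value 1 and the quiet members of $A$ are honest, or all values are 0 and the quiet non-members are honest. Let $Y$ be $p$'s estimate of $i$. Error at most $1/3$ implies
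$$\mathbf P[Y=1\mid p\in A]-\mathbf P[Y=1\mid p\notin A]\ge\tfrac13-\tfrac2{20}-o(1).$$
But moving $p$ into or out of $A$ changes nothing unless $p$ probes $i$. By (1), the difference is at most $1/20+o(1)$, a contradiction. □

**Lemma 3** *For any $A$ and uniformly random $i$, with probability at least $19/20$ object $i$ is probed at most $\log n$ times in $\mathcal E_i$.*

**Proof:** Fix the protocol's coins. Let $\mathbf P_i$ refer to $\mathcal E_i$, and $\mathbf P_0$ to the experiment in which all answers are 0 before flipping. Let $N_t(i)$ count the probes of $i$ in the first $t$ rounds. Put $q_0=0$ and $q_{t+1}=20T^2\rho^{-q_t}$.

The answers in the first $t$ rounds determine $N_{t+1}(i)$. A sequence of such answers with $N_t(i)\le q_t$ is at most $\rho^{-q_t}$ times likelier under $\mathbf P_i$ than under $\mathbf P_0$. Hence
$$\mathbf P_i[N_t(i)\le q_t,\ N_{t+1}(i)>q_{t+1}]\le\rho^{-q_t}\,\mathbf P_0[N_{t+1}(i)>q_{t+1}].$$
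There are at most $nT$ probes in all, so the right side averages over $i$ to at most $\rho^{-q_t}T/q_{t+1}=1/(20T)$. Summing over $t$, we get $N_T(i)\le q_T$ with probability at least $19/20$.

To bound $q_T$, put $b=20T^2/\rho$ and $y_t=2(q_t+1)\log b$. Since $q_{t+1}\le b^{q_t+1}$ and $4\log b\le b$, we have $y_{t+1}\le2^{y_t}$. Also $y_0=O(\log T)$. For large $n$ this gives $\log^* y_T\le T+\log^* y_0\le\log^* n-2$, so $q_T\le y_T\le\log n$. □

## 4 An Emulation With A Dishonest Majority

This section presents Algorithm APPEAL, shown in Figure 1. We first describe how the players are organized.

**Notation 4** *Given $0<\varepsilon\le1/2$, let $a=\log(1/\varepsilon)$, $u=\lceil1/\alpha\rceil$ and $\ell=2u$. Let $M$ be the largest power of two with $Mu\le n$, and $w$ the least power of two that is at least $64\log(4/\varepsilon)$.*

Thus $M>n/(2u)\ge\alpha n/4$ and $256\le w=O(a)$. If $M<32w$, then $n=O(a/\alpha)$, and each player can perform all probes of all virtual players itself within the bounds claimed below. So assume $M\ge32w$.

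**Juries.** A *jury of weight $v$* is a set of $vu$ players. It is *sound* if at least $v/2$ of them are honest. A jury *examines* an object by having every member probe it and post its value. A missing or malformed report is read as 0.

Members who have made identical reports since the start of the execution form a *class*. A class is *large* if it has at least $v/2$ members. An examination is a *dispute* if it splits some large class into parts of which at least two are large.

**Blocks.** A *block* is a row of juries of equal weight. It is sound if all its juries are. The blocks form a tree with levels $t=1,\dots,D$. Level $t$ has
$$G_t=\frac M{2^tw_t}$$
juries of weight $w_t$, arranged in $B_t=G_t/K_t$ blocks of $K_t$ juries each. Each block at level $t+1$ has $B_t/B_{t+1}$ children, and $B_D=1$. Always $w_1=w$, and all these parameters are powers of two. There are three designs.

1. $K_t=\min\{G_t,4\}$ and $w_{t+1}=w_tK_t/2$.
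2. $K_t=\min\{G_t,2^{w_t/64}\}$ and $w_{t+1}=w_tK_t/2$.
3. $D=2$, $K_1=1$, $K_2=G_2$, and $w_2$ is the least power of two that is at least $\max\{2w,64\log M\}$.

In Designs 1 and 2, $D$ is the first level with $K_t=G_t$. There $G_{t+1}=B_t$, so a block above level 1 has as many children as juries. In Design 3, $M\ge32w$ ensures $G_2\ge1$. All three designs satisfy
$$w_t\ge2^{t-1}w\quad\text{and}\quad K_t\le2^{w_t/64}.\tag2$$

The juries have $\sum_tG_tw_tu<n$ seats in total. A uniformly random permutation, the *seating*, fills them with distinct players. The virtual players are divided in a fixed way among the level-1 blocks, at most $2n/B_1\le8K_1wu$ to a block. A virtual player is *lost* if some block on the path from its level-1 block to the root is unsound.

```
Subroutine RELAY(block, list of input objects):
      Each jury lists, in order, the objects of its disputes in this call.
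1     Deal the inputs evenly to the juries. Each jury examines its share.
2     for j = 1, ..., ℓ-1 do (one round each)
2.1       A jury is active if its list has at least j entries.
2.2       Each active jury passes its j-th entry to the nearest active
          jury on its left, which examines it.
2.3       The j-th entry of the leftmost active jury becomes a pivot.

Main algorithm:
      Draw the seating from the beacon. Then, for each round of Π:
A     Read the coins of this round from the beacon. The object that a
      virtual player wants to probe is an input of its level-1 block.
B     for t = 1, ..., D do
          All blocks of level t run RELAY in parallel.
          Their pivots become inputs of their parents.
C     Every player probes the pivots of the root.
D     Decode the blocks from the root down (Lemma 8). Give each virtual
      player its decoded value, and compute its post.
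```

**Figure 1.** *Algorithm* APPEAL. *Classes persist from one call of* RELAY *to the next.*

**Theorem 5** *Let $\Pi$ be any protocol with cost $C$ and $R$ rounds. With a beacon and at least $\alpha n$ honest players,* APPEAL *$\varepsilon$-emulates $\Pi$ with error $\min\{\varepsilon,O((\alpha n)^{-1/3})\}$. Moreover:*

1. *Design 1 has cost $O(aC/\alpha)$ and $O(R(a+\log n)/\alpha)$ rounds.*
2. *Design 2 has cost $O(aR/\alpha)$ and $O(R(a+\log^* n)/\alpha)$ rounds.*
3. *Design 3 has cost and number of rounds $O((aR+\log n)/\alpha)$.*

Emulating the one-probe rating protocol gives a rating protocol with error $2\varepsilon$. Theorems 1 and 2(b) therefore yield the optimality claims of Section 1.2.

For the next statement, let $f$ be a possibly partial function of the object values. Let $c_\alpha(f)$ be the least cost of a beacon protocol in which each honest player outputs $f$ with probability at least $2/3$.

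**Corollary 6** *For every $f$ and every $\alpha\le0.99$, we have $c_{0.99}(f)\le c_\alpha(f)=O(c_{0.99}(f)/\alpha)$.*

Indeed, Design 1 with $\varepsilon=0.01$ errs with probability at most $1/3+0.02$. Taking the most frequent answer in a constant number of repetitions restores error $1/3$.

We prove Theorem 5 first, using three lemmas that follow it.

**Proof of Theorem 5:** Every computation in Figure 1 depends only on the billboard and on the true values of the root's pivots, which each honest player probes itself. By induction, all honest players agree on the schedule and on the transcript.

*Correctness.* Apply Lemma 8 along the path from the root down, one round of $\Pi$ at a time. It shows that a virtual player that is not lost always receives true values. The set $L$ of lost players depends only on the honest set and the seating. It is therefore independent of the coins of $\Pi$.

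Define an adversary against $\Pi$ as follows. It draws a seating and corrupts $L$ if $|L|\le\varepsilon n$, and nobody otherwise. It then runs APPEAL and the real adversary internally, and makes the players of $L$ follow $\Pi$ on their decoded values. To do so in round $r$, it needs the coins of $\Pi$ only up to round $r$. Whenever $|L|\le\varepsilon n$, the resulting transcript is exactly the one that APPEAL outputs. Lemma 9 bounds the probability that $|L|>\varepsilon n$.

*Cost and time.* A player sits in at most one jury. By Lemmas 7 and 8, each jury makes fewer than $\ell$ examinations in Step 2 over the whole execution. A level-1 jury has a share of at most $8wu$ inputs per call.

In Designs 1 and 2, a jury above level 1 has a share of fewer than $\ell$ inputs per call, since its block has as many children as juries. Step C takes fewer than $\ell$ rounds. So one round of $\Pi$ takes $O(wu+\ell D)$ rounds and costs each player $O(wu)$ probes.

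In Design 2, we have $w_{t+1}/64\ge2^{w_t/64}$ for $t<D$, and $w_D\le M$. Hence $D=O(\log^* n)$, which proves part 2.

In Design 1, $D\le\log M$ gives the time bound. For the cost, we count over the whole execution. A level-1 block receives at most $32wuC$ inputs. Any block has at most four juries, so it has fewer than $4\ell$ disputes and produces fewer than $4\ell$ pivots. Hence a higher block receives fewer than $16\ell$ inputs, and Step C costs fewer than $4\ell$ probes. The total is $O(wuC)$, which proves part 1.

In Design 3, let $d_r$ be the number of inputs of the root in round $r$ of $\Pi$. Each input is a dispute at level 1, so $\sum_rd_r\le\ell G_1$. The root's Step 1 therefore takes a total of
$$\sum_r\lceil d_r/G_2\rceil\le R+\ell G_1/G_2=R+2\ell w_2/w=R+O(\ell\log n)$$
rounds. Everything else takes $O(wu)$ rounds per round of $\Pi$. This proves part 3. □

The first lemma takes the place of the one-vote budget of [5].

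**Lemma 7** *A jury has at most $\ell-1$ disputes in the entire execution. If it is sound, then at any time the billboard and the true values of its disputed objects determine the true values of all objects it has examined.*

**Proof:** The large classes after $0,1,2,\dots$ examinations form a tree under inclusion, rooted at the whole jury. Its leaves are disjoint sets of at least $v/2$ players, so there are at most $vu/(v/2)=\ell$ of them. Hence at most $\ell-1$ nodes have two or more children. Each dispute creates such a node.

In a sound jury, the honest members always lie in one large class. We follow this class down from the root. If the current class has a single large part after the next examination, the honest members are in that part. Otherwise the examination is a dispute, and the true value of its object identifies their part. In both cases, the report of that part is the true value. □

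When this rule is applied to an unsound jury or to wrong values, it may find no suitable part. In that case it returns 0 from then on.

**Lemma 8** *A call of* RELAY *has the following properties.*

1. *The number of pivots is at most $\ell-1$, and at most the number of disputes in the call.*
2. *Each jury makes no more examinations in Step 2 than it has disputes in the call.*
3. *If the block is sound, the billboard and the true values of the pivots of this and earlier calls determine the true values of all inputs.*

**Proof:** Each iteration of Step 2 produces at most one pivot, and different pivots come from different list entries. This gives (1). In iteration $j$ a jury examines at most one object, and only if its list already has $j$ entries. This gives (2).

For (3), we claim that *every list entry is either a pivot or is examined by a jury further left*. Consider the $j$-th entry of some list. By Lemma 7, $j\le\ell-1$. If the entry was added in iteration $j'$ of Step 2, then its jury was active and already had at least $j'$ entries, so $j>j'$. Thus the entry is present when iteration $j$ begins. Its jury is then active, and the entry is passed left or becomes a pivot. This proves the claim.

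We now decode the calls in order, and within a call we decode the juries from left to right. When we reach a jury, the values of its disputed objects from earlier calls are known. By the claim, so are those from this call. Lemma 7 then gives the values of everything this jury examined, including its share of the inputs. □

**Lemma 9** *Any fixed virtual player is lost with probability at most $\varepsilon/2$. More than $\varepsilon n$ virtual players are lost with probability at most $\min\{\varepsilon,O(M^{-1/3})\}$.*

**Proof:** Put $z_t=\varepsilon2^{-t-1}$, so that $\sum_tz_t\le\varepsilon/2$. By (2) and the choice of $w$,
$$\ln\frac{eK_t}{z_t}=\ln K_t+(t-1)\ln2+\ln\frac{4e}\varepsilon\le\frac{w_t}{64}+\frac{w_t}{64}+\frac{w_t}{32}=\frac{w_t}{16}.\tag3$$

Any $j$ given juries of level $t$ together contain at least $jw_t$ honest players in expectation. So they are all unsound with probability at most $e^{-jw_t/8}$. In particular, a given block is unsound with probability at most $K_te^{-w_t/8}\le z_t$. Summing along a path gives the first statement.

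Let $p_t$ be the probability that more than $z_tB_t$ blocks of level $t$ are unsound, and put $j=\lfloor z_tB_t\rfloor+1$. This event requires $j$ unsound juries, so by (3),
$$p_t\le\binom{G_t}je^{-jw_t/8}\le\Big(\frac{eK_t}{z_t}\Big)^je^{-jw_t/8}\le e^{-jw_t/16}\le\Big(\frac{z_t}{eK_t}\Big)^j.$$
A level-$t$ block serves at most $2n/B_t$ virtual players. So if none of these events occurs, at most $\sum_t2z_tn\le\varepsilon n$ virtual players are lost.

It remains to bound $\sum_tp_t$. First, $p_t\le z_t$, so the sum is at most $\varepsilon$. Second, $p_t\le z_t/(jK_t)\le1/G_t$ and $p_t\le e^{-w_t/16}$. By (2), $G_tw_t^2\ge M$, so either $G_t\ge M^{1/2}$ or $w_t\ge M^{1/4}$. In both cases $p_t=O(M^{-1/2})$. Since $D\le\log M$, the sum is $O(M^{-1/3})$. □

## 5 Fast Search And Its Variants

Emulating an $O(\log^* n)$-round search protocol with Design 2 would take $O((\log^* n)^2)$ rounds for fixed $\alpha$. We do better by decoding each block locally and making a single pass up the tree.

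### 5.1 Search without local testing

**Theorem 10** *Suppose there is a beacon, $\alpha$ and $\beta$ are known, and $0<\varepsilon\le1/2$. There is a search protocol without local testing in which all honest players succeed with probability at least $1-\varepsilon$. It has cost $O(\frac a{\alpha\beta n}+\frac a\alpha)$ and $O(\frac a{\alpha\beta n}+\frac{a+\log^* n}\alpha)$ rounds.*

**Proof:** Each player probes $\lceil\ln(2/\varepsilon)/(\alpha\beta n)\rceil$ random objects and posts the best as its *nominee*. A missing nominee is read as object 1. Except with probability $\varepsilon/2$, some honest player $p$ has a good nominee. If $M<32w$, everyone probes all $n=O(a/\alpha)$ nominees and we are done.

Otherwise, draw a seating for Design 2 and hold a *tournament*. Each player's nominee is an input of the level-1 block of the virtual player with the same index. The levels then act in order:

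1. Each block runs RELAY.
2. The members of its leftmost jury probe the pivots and decode the block. Each of them posts the name of the best input.
3. The objects named by at least $w_t/2$ of these members are the block's *winners*. They become inputs of the parent.

Finally, everyone probes the winners of the root.

A block has at most $\ell$ winners, so a jury above level 1 has a share of at most $\ell$ inputs. The tournament therefore costs each player $O(wu)$ probes and takes $O(wu+\ell D)$ rounds.

By Lemma 8, the best input of a sound block is a winner. In particular, a sound block with a good input has a good winner. The seating is drawn after $p$ is determined. By Lemma 9, all blocks on the path of $p$'s nominee are sound except with probability $\varepsilon/2$. In that case the root has a good winner. □

For $\varepsilon=n^{-\Theta(1)}$ this gives the bound of [5, Theorem 13]. The improvement is at constant error, where for fixed $\alpha<1$ and one good object among $n$ the time is optimal by Theorem 2(a).

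### 5.2 Removing the beacon

A tournament with a dishonestly chosen seating wastes probes but does no other harm, because each player keeps the best object it has probed. So it is enough to try a few seatings, one of which is random.

**Theorem 11** *With private coins only, and $\alpha,\beta$ known, there is a search protocol without local testing in which all honest players succeed with probability at least $4/5$. It has cost $O(\frac1{\alpha\beta n}+\frac1{\alpha^2})$ and $O(\frac1{\alpha\beta n}+\frac{\log^* n}{\alpha^2})$ rounds.*

**Proof:** Choose nominees as above, with $\varepsilon=1/10$. Select a set $S$ of $O(1/\alpha)$ players by Lemma 12 below. Each member of $S$ in turn posts a random seating, and a new tournament is held with it. An invalid seating is read as the identity. With probability at least $9/10$, $S$ has an honest member. The analysis of Theorem 10 applies to the tournament of the first such member. □

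The following lemma is the lightest-bin method of [8, 10]. We include a proof for the parameters that we need.

**Lemma 12** *With private coins, no probes and $O(\log^* n)$ rounds, the players can select a public set of $O(1/\alpha)$ players that contains an honest player with probability at least $9/10$.*

**Proof:** Let $h^*$ be a large absolute constant. Start with the set $S_0$ of all players and $h_0=\alpha n$. While $h_i>h^*$, put $b_i=\lfloor h_i/\log^4h_i\rfloor$ and $h_{i+1}=h_i/b_i$. Each member of $S_i$ posts a random one of $b_i$ bins, and $S_{i+1}$ is a least populated bin. Members who post no bin are dropped.

Always $|S_i|\le h_i/\alpha$, so the final set has at most $h^*/\alpha$ members. Also $\log^4h_i\le h_{i+1}\le2\log^4h_i$. Hence there are $O(\log^* n)$ iterations, and for large $h^*$ the sums over all iterations satisfy $\sum_i1/\log h_i\le1/2$ and $\sum_i1/h_i\le1/10$.

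Suppose $S_i$ has at least $h_i\prod_{j<i}(1-1/\log h_j)\ge h_i/2$ honest members. Then each bin expects at least $\frac12\log^4h_i$ honest members. The probability that some bin receives less than a $1-1/\log h_i$ fraction of its expectation is at most $h_ie^{-(\log^2h_i)/4}\le1/h_i$. Otherwise the supposition holds for $S_{i+1}$, whatever the dishonest players do. A union bound completes the proof. □

### 5.3 Players who leave

In the local testing model of [5], a player posts a vote and leaves as soon as it probes a good object. Our protocol can be adapted to these departures.

**Corollary 13** *In that model, with private coins only and $\alpha,\beta$ known, each honest player finds a good object in expected $O(\frac1{\alpha\beta n}+\frac{\log^* n}{\alpha^2})$ rounds. For fixed $0<\alpha<1$ and one good object among $n$, the optimal expected time is $\Theta(\log^* n)$.*

**Proof:** Take the values to be "good" and "bad". A departing player's vote is read as its nominee, as its report in the examination under way, and as its choice of winner. When decoding a block, a player names the first object that it decodes as good, if any.

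An *attempt* runs the protocol of Theorem 11 with $\alpha/4$ in place of $\alpha$. Members of $S$ make no probes in tournaments before their own turn. We may assume $|S|\le\alpha n/4$, since otherwise $n=O(1/\alpha^2)$ and everyone can probe all nominees. The attempt ends with $\lceil2/\alpha\rceil$ probes that follow the votes of random players, as in [5]. If $\alpha n/2$ honest players have left by then, this last phase succeeds for each remaining one with probability at least $1-1/e$. We show that with probability at least $4/5$ they have left.

Until that many have left, at least $\alpha n/4$ honest players take part in the selection and in each tournament. The participants in a tournament are determined before its seating is drawn, and we define soundness by counting only them. Juries are disjoint, so it suffices to check that a sound block with a good input still has a good winner.

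Let $J$ be the leftmost jury that examines a good object, and let $x$ be the first good object it examines. If $J$ is the block's leftmost jury, or if some pivot is good, then the honest members of the leftmost jury all vote for the same good object. Otherwise, no honest participant seated left of $J$ has departed, and the honest reports in $J$ are truthful up to and including $x$. The decoding of Lemma 8 is then correct up to $x$, so $x$ is a winner.

Hence, with probability at least $4/5$, either $\alpha n/2$ honest players leave earlier or some tournament makes all its honest participants leave. In the second case at least $3\alpha n/4$ have left. So each attempt succeeds for a given player with constant probability, and we repeat attempts until it does. The lower bound is Theorem 2(a). □

## 6 Conclusion and open problems

With public coins and a fixed set of liars, the individual cost of any task with a dishonest majority is within a factor $O(1/\alpha)$ of its cost with 1% liars. The algorithm uses both of the resources that [5] asks about. It reads negative reports, and it keeps a form of trust, namely the class it currently believes in each jury. We have not shown that either resource is necessary.

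Our time bounds are tight only for fixed $\alpha$. Can the overhead $\frac1\alpha\log^* n$ be reduced to $\frac1\alpha+\log^* n$? Can one emulation have cost $O(C)$ and $O(R\log^* n)$ rounds, for fixed $\alpha$, when $C$ is much smaller than $R$? For search with private coins, we do not know whether the factor $1/\alpha^2$ can be replaced by $1/\alpha$ while keeping the number of rounds $O(\frac1\alpha\log^* n)$. Finally, our juries are public and permanent, so they are useless against an adversary that corrupts players after seeing the seating. It would be interesting to determine the overhead of a general emulation in that setting.
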